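# The Exact Minimum Convergence Time of Wireless Quantized Federated Learning with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation for wireless federated learning (FL) usually rests on an upper bound for one algorithm, so its distance from the best possible design is unknown. We determine the minimax error itself, including its leading constant, as a function of the gradients computed and the bits uploaded by each user in each round. The loss is smooth and strongly convex, with a regular Hessian at the optimum, and the number of users is large. For IID data, a stochastic gradient is worth $1-4^{-R}$ of an unquantized one, where $R$ is the number of bits per parameter that its owner uploads *afterwards*. A closed-form extension covers non-IID data. The converse holds for all interactive protocols and is matched with vanishing overhead. This gives the minimum convergence time over a time-division uplink up to a factor $1+o(1)$.

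## I. Introduction

In federated learning, devices train a common model by computing gradients on their own data and reporting to a server. On a wireless uplink the reports must be quantized, and computation and transmission draw on the same time and energy. The basic design question is how soon a given accuracy can be reached, and how gradients and bits should be spread over users and rounds to reach it.

### A. Related Works and Motivation

Bouzinis, Diamantoulakis and Karagiannidis [1] pose this question as a joint optimization of CPU frequencies, time slots, transmit energies and quantization bits. Their accuracy constraint comes from an upper bound for quantized local stochastic gradient descent (SGD). They observe that coarser quantization need not shorten training, and that precision is better spent late, in line with the "later is better" principle of [2]. Related designs appear in [3], [4]. Such bounds cannot show whether an observation concerns the problem or only the algorithm.

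Communication limits for optimization and estimation are known up to constant or logarithmic factors [5]–[8]. The same holds for the time complexity of certain classes of compressed methods [9]. Recent algorithms remove compression from the leading term of the error bound, again up to constants [10], [11]. But the constant is what a resource allocation changes: in the regime studied here, one bit per parameter and infinitely many differ by a factor of $4/3$.

Exact constants are known for unquantized SGD [12] and for particular location models [13], [14]. They are also known in Gaussian source coding, both for the CEO problem, where many agents describe noisy views of one source [15], [16], and for sequential coding [17], [18]. The CEO problem has been used to model the aggregation step of FL [19]. To our knowledge, no earlier result gives the exact error or duration of a whole training run over all protocols.

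### B. Contributions

- We give a formula for the minimax error under an arbitrary allocation of gradients and bits. It covers unequal devices, time-varying channels and non-IID data.
- We prove a non-asymptotic converse for all protocols, and a matching protocol for non-quadratic losses whose gradient noise has only a bounded variance.
- We use the formula as the accuracy constraint in the design problem of [1], which makes "later is better" an exact statement.
- For identical devices we obtain the minimum convergence time over all protocols, in closed form for IID data.

Several tools are borrowed. The converse joins the entropy-power recursion of sequential coding [17], [18] to the Fisher-information method of [7], [20]. The protocol uses spherical codes [21], error feedback [22], a selection trick from [23], and a Hessian-free variant of one-step estimation [24].

## II. System Model

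### A. FL model

There are $N\ge2$ users with local losses $F_n:\mathbb R^d\to\mathbb R$, where $d\ge2$. The server seeks the minimizer $w^*$ of
$$F(w)=\frac1N\sum_{n=1}^N F_n(w).$$
User $n$ accesses $F_n$ through stochastic gradients, each drawn with fresh randomness.

The datasets are assigned to the devices by a uniformly random permutation, so hardware and channels are independent of the data. This has no effect when all users have the same data distribution. Our protocol does not need it when all users receive the same resources.

As in [1], the downlink is instantaneous and error-free. It also supplies shared randomness. A *protocol* may choose query points, messages and its output $\hat w$ in any causal way. In particular, users may take local steps and keep unlimited memory.

### B. Quantization model

The converse allows any encoder. For achievability we use the following quantizer, with payload $S\ge1$ bits and resolution $\gamma>0$.

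Draw a fresh shared codebook of $2^{S+\lceil\log_2d\rceil}$ independent uniform unit vectors. Given $v$, choose the codeword $\mathbf c$ that maximizes $|\langle\mathbf c,v\rangle|$. Round $\langle\mathbf c,v\rangle$ randomly, without bias, to an adjacent multiple of $\gamma$. Then $Q(v)$ is the rounded gain times $\mathbf c$.

The gain and the extra $\lceil\log_2d\rceil$ index bits form a header, whose length is bounded in Appendix B. For $S=0$ nothing is sent and $Q(v)=0$.

### C. Computation and Communication model

Training has rounds $t=1,\dots,T$. An *allocation* specifies two quantities for each user:

- $K_n(t)$, the total number of stochastic gradients evaluated before its upload in round $t$, with $K_n(0)=0$;
- $S_n(t)$, the number of bits it uploads in round $t$.

Uploads within a round may be interleaved and interactive. The number of bits per parameter that user $n$ uploads from round $t$ onward is
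$$R_n(t)=\frac1d\sum_{j=t}^TS_n(j).$$

The physical costs follow [1]. A gradient takes $c_n$ CPU cycles, and running at frequency $f$ consumes power $\chi f^3$. The uplink uses time-division multiple access (TDMA), with bandwidth $W$ and noise density $N_0$. A slot of length $l$, with energy $E$ and channel gain $g$, carries $lW\log_2(1+gE/(lWN_0))$ bits. Arithmetic other than gradient evaluation is not charged.

## III. Convergence Analysis

In its first two moments, the quantizer acts like an exact upload that is lost with probability at most $4^{-S/d}$.

**Lemma 1.** *There is $q=q(d,S)\le4^{-S/d}$ such that, for all $v$,*
$$\mathbb EQ(v)=(1-q)v,\qquad \mathbb E\|Q(v)\|^2\le(1-q)\|v\|^2+\gamma^2 .$$

*Proof.* The cases $S=0$ and $v=0$ are trivial. Otherwise let $X=1-\langle\mathbf c,v\rangle^2/\|v\|^2$ and $q=\mathbb EX$. Rotational symmetry and unbiased rounding give both moment formulas.

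For a single codeword, the corresponding variable $X_1$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Hence, for $0\le x\le1$,
$$\Pr(X_1\le x)\ge\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\,x^{(d-1)/2}\ge\frac{x^{d/2}}d .$$
So $X_1^{d/2}/d$ is stochastically smaller than a uniform variable. Taking the minimum over the codebook gives $\mathbb EX^{d/2}\le2^{-S}$, and Jensen's inequality gives $q\le4^{-S/d}$. ∎

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz, $F$ is $\mu$-strongly convex, and $\|w^*\|\le D$.

**Assumption 2.** Stochastic gradients are unbiased, with mean squared error at most $\sigma^2$, where $\sigma>0$.

**Assumption 3.** $\frac1N\sum_n\|\nabla F_n(w^*)\|^2\le\zeta^2$, where $0\le\zeta\le\mu D/2$. IID data have $\zeta=0$.

**Assumption 4.** For some matrix $H$, unknown to the protocol, $\|\nabla F(w)-H(w-w^*)\|\le M\|w-w^*\|^2$ for all $w$.

Assumption 4 holds if $F$ has a Lipschitz Hessian. It is not made in [1]. On the other hand, we need neither bounded gradients nor convexity of the individual $F_n$. Suprema below are over all problems satisfying these assumptions.

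Define
$$I(k)=\frac{k}{\sigma^2+k\zeta^2},\qquad \Delta I_n(t)=I(K_n(t))-I(K_n(t-1)),$$
and
$$J_n=\sum_{t=1}^T\Delta I_n(t)\big(1-4^{-R_n(t)}\big),\qquad \mathcal J=\sum_{n=1}^NJ_n,\qquad V=\frac1{\mathcal J}-\frac{\zeta^2}N. \tag{1}$$
The next two theorems identify $V/(2\mu)$ as the minimax error.

**Theorem 1.** *For every allocation, every protocol that follows it, and every $\eta\in(0,1)$,*
$$\sup\mathbb E[F(\hat w)-F(w^*)]\ge\frac{1-\eta}{2\mu}\cdot\frac{1-\zeta^2\mathcal J/N}{\mathcal J+4\pi^2/(\mu D)^2}-3\mu D^2e^{-Nd\eta^2/16}. \tag{2}$$

*Proof.* See Appendix A. ∎

Put
$$K=\max_nK_n(T),\qquad \Lambda=\ln(dNKT),\qquad N_e=\mathcal J/I(K)\le N .$$
Here $N_e$ is the equivalent number of unquantized users holding $K$ gradients each. We fix $\mu,L,\sigma,D,M$, and let $d$, $N$, $\zeta$ and the allocation vary in any way such that
$$\delta:=\frac{\Lambda^6(1+K\zeta^2)}{N_e}\to0. \tag{3}$$
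For IID data, this asks only that $N_e$ exceed a power of a logarithm. The dimension may be far larger than $K$.

**Theorem 2.** *Under (3), the right side of (2) with $\eta=N^{-1/4}$ is $(1-o(1))V/(2\mu)$. Moreover, there is a protocol with fixed-length messages such that*
$$\sup\mathbb E[F(\hat w)-F(w^*)]\le(1+o(1))\frac V{2\mu}.$$
*Its main stage follows the allocation, with a header of $O(\Lambda)$ bits on each nonempty message. It also has an initial and a final stage. Together these take $o(K)+O(\Lambda)$ consecutive gradient evaluations and upload a vanishing fraction of the bits sent in the main stage.*

*Proof.* See Appendix B. ∎

For IID data the minimax error is therefore
$$\frac{\sigma^2}{2\mu\,n_{\rm eff}},\qquad n_{\rm eff}=\sum_{n,t}\big(K_n(t)-K_n(t-1)\big)\big(1-4^{-R_n(t)}\big). \tag{4}$$
If each user uploads one bit per parameter at the end, 75% of the statistical efficiency is retained. Two bits retain 93.75%. These are totals for the whole run, and they do not depend on the condition number.

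Memory across rounds is essential. Suppose, as in [1], that a message depends only on the current round's gradients and the public history. For IID data, Theorem 1 then applies with each pair $(n,t)$ as a separate user, so $R_n(t)$ in (4) shrinks to $S_n(t)/d$. With $T$ equal rounds and a small total rate, this loses a factor approaching $(T+1)/2$.

The main stage of our protocol does not use future values of the allocation. It therefore applies to allocations chosen online from the channel state.

## IV. Convergence Time Minimization

### A. Problem Formulation

By Theorems 1 and 2, the asymptotically exact condition for accuracy $\varepsilon$ is $V\le2\mu\varepsilon$. We insert it into the compute-then-transmit design of [1], with an energy budget for the whole run. Integer constraints, headers and the two auxiliary stages are omitted from this program:
$$
\begin{aligned}
\min\quad&\sum_t\Big(l^{\rm c}(t)+\sum_nl^{\rm up}_n(t)\Big)\\
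\text{s.t.}\quad
&\mathrm C_1:\ S_n(t)\le l_n^{\rm up}(t)W\log_2\Big(1+\frac{g_n(t)E_n(t)}{l_n^{\rm up}(t)WN_0}\Big),\\
&\mathrm C_2:\ \sum_t\big(\chi f_n(t)^3l^{\rm c}(t)+E_n(t)\big)\le E_n^{\max},\\
&\mathrm C_3:\ \sum_nJ_n\ge\big(2\mu\varepsilon+\zeta^2/N\big)^{-1},\\
&\mathrm C_4:\ K_n(t)-K_n(t-1)=f_n(t)l^{\rm c}(t)/c_n,\quad 0\le f_n(t)\le f_n^{\max}.
\end{aligned}\tag{5}
$$
Here $l^{\rm c}(t)$ is the computing time and $l_n^{\rm up}(t)$ is the uplink slot. There is no error tolerance left to tune.

### B. Proposed Solution

**Proposition 1.**

1. *The marginal value of a bit,*
$$\nu_n(t)=\frac{\partial J_n}{\partial S_n(t)}=\frac{\ln4}d\sum_{j\le t}\Delta I_n(j)4^{-R_n(j)},$$
*is nondecreasing in $t$. For given durations and frequencies, $J_n$ is maximized by transmit powers $\big(\alpha_n\nu_n(t)-WN_0/g_n(t)\big)_+$, for a constant $\alpha_n$.*
2. *If $\zeta=0$, then for given durations and uploads, $J_n$ is maximized by the nonincreasing frequencies $f_n(t)=\min\{f_n^{\max},\beta_n\sqrt{1-4^{-R_n(t)}}\}$, for a constant $\beta_n$.*
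3. *If the channel gains do not vary with $t$, a single round is optimal in (5).*

*Proof.* The function $J_n$ is concave and nondecreasing in the $S_n(t)$, and these are concave in the powers. Part 1 is the Karush–Kuhn–Tucker condition for the energy constraint.

For $\zeta=0$, $J_n$ is proportional to $\sum_tl^{\rm c}(t)f_n(t)(1-4^{-R_n(t)})$. Maximizing it under a bound on $\sum_tl^{\rm c}(t)f_n(t)^3$ gives part 2.

For part 3, merge the computing phases at each user's average frequency, and then merge each user's slots and energies. By convexity, the computing energy does not increase. The right side of $\mathrm C_1$ is concave and homogeneous, hence superadditive, so no bits are lost. Finally, $J_n\le I(K_n(T))(1-4^{-R_n(1)})$, with equality for one round. ∎

Thus computation should be spent early and bits late, and the optimal power control is water-filling with a rising level.

We now remove the compute-then-transmit restriction and charge all overheads. Consider identical devices that need $l_g$ seconds per gradient and may compute while the uplink is busy. The uplink carries one bit every $1/B$ seconds, from a user whom the server selects adaptively. Let $l_{\min}(\varepsilon)$ be the infimum of the deadlines by which some protocol achieves $\sup\mathbb E[F(\hat w)-F(w^*)]\le\varepsilon$.

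Define
$$l_1=\frac{Nd}{2B\ln2},\qquad J(l)=\int_0^l\big(1-e^{-(l-s)/l_1}\big)\,dI(s/l_g),$$
and let $l^*$ be the unique solution of
$$1/J(l^*)-\zeta^2=2\mu N\varepsilon. \tag{6}$$

**Theorem 3.** *Set $K=\lceil l^*/l_g\rceil$, $\Lambda=\ln(dNK)$ and $N_e=NJ(l^*)/I(K)$. Suppose that (3) holds, that $K/\Lambda\to\infty$, and that $Bl^*/(N\Lambda)\to\infty$. Then*
$$l_{\min}(\varepsilon)=(1+o(1))\,l^*.$$
*For IID data,*
$$l^*=l_0+l_1\Big(1+\mathcal W_0\big(-e^{-1-l_0/l_1}\big)\Big),\qquad l_0=\frac{\sigma^2l_g}{2\mu N\varepsilon}, \tag{7}$$
*where $\mathcal W_0$ is the principal branch of the Lambert function.*

*Proof.* See Appendix C. ∎

For example, the hypotheses hold when $\zeta=0$, the ratio $l_0/l_1$ is fixed, $\min\{d,K\}/\Lambda\to\infty$ and $N/\Lambda^6\to\infty$.

In (7), $l_0$ is the time needed with an unlimited uplink. Since $l^*<l_0+l_1$, communication adds less than the time needed to upload $1/(2\ln2)\approx0.72$ bits per parameter per user, once.

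As $l_0/l_1\to0$,
$$l^*\sim\sqrt{2l_0l_1}=\sqrt{\frac{\sigma^2l_g\,d}{2\mu\varepsilon B\ln2}},$$
so additional users stop helping.

## V. Numerical Evaluation

Table I evaluates the formulas; it is not a simulation. For comparison it includes the best compute-then-transmit design for the same IID network. That design minimizes $l^{\rm up}+l_0/(1-e^{-l^{\rm up}/l_1})$ over the total upload time, which gives $l^{\rm up}=2l_1\operatorname{arsinh}\big(\tfrac12\sqrt{l_0/l_1}\big)$.

**Table I. Minimum convergence time, in units of $l_1$**

| $l_0/l_1$ | All protocols | Compute-then-transmit | Bits per parameter per user in the latter |
|---|---|---|---|
| 0.01 | 0.145 | 0.205 | 0.07 |
| 0.1 | 0.483 | 0.685 | 0.23 |
| 1 | 1.841 | 2.580 | 0.69 |
| 10 | 11.00 | 13.39 | 1.79 |

The optimal number of bits is interior, as observed experimentally in [1], so that trade-off belongs to the problem itself. Forbidding overlap between computation and transmission costs a factor tending to $\sqrt2$ when the uplink is the bottleneck.

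## VI. Conclusions

Formula (1) gives the minimax error of quantized FL with many users for an arbitrary allocation. Equation (6) gives the corresponding minimum convergence time for identical devices.

The converse holds for every $N$, but achievability is asymptotic and uses Assumption 4. The random codebook requires an exponential search. The results concern orthogonal access and do not limit over-the-air aggregation. The exact constants for a small number of users, and for losses without Assumption 4, remain open.

## Appendix A: Proof of Theorem 1

In Steps 1–3, $\sigma^2$ and $\zeta^2$ stand for $(1-\eta)$ times their true values, and $I$, $J_n$, $\mathcal J$ are computed from these values. Step 4 restores the true ones.

**Step 1: a random problem.** Let $\phi\in\mathbb R^d$ have independent coordinates with density $A^{-1}\cos^2(\pi x/(2A))$ on $[-A,A]$, where $A=\mu D/(2\sqrt d)$. The gradient $s(\phi)$ of its log-density satisfies $\mathbb E\|s\|^2=d\pi^2/A^2$.

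Independently draw $u_n\sim\mathcal N(0,\frac{\zeta^2}d\mathrm{Id})$ and $\xi_{n,k}\sim\mathcal N(0,\frac{\sigma^2}d\mathrm{Id})$. Put
$$F_n(w)=\frac\mu2\|w\|^2-\langle\phi+u_n,w\rangle,\qquad X_{n,k}=\phi+u_n+\xi_{n,k}.$$
The $k$th stochastic gradient of user $n$ at $w$ is $\mu w-X_{n,k}$, so query points are irrelevant. The users are exchangeable, so the random assignment changes nothing. We have $\mu w^*=\phi+\bar u$, where $\bar u=\frac1N\sum_nu_n$.

Define
$$Z_n(t)=\frac{\sum_{k\le K_n(t)}(X_{n,k}-\phi)}{\sigma^2+K_n(t)\zeta^2},\qquad Z_n=Z_n(T).$$
Each coordinate of $Z_n(t)$ has variance $I(K_n(t))/d$. Its covariance with the same coordinate of $X_{n,k}-\phi$ is $1/d$ for every $k\le K_n(t)$. These variables are jointly Gaussian and independent of $\phi$, which gives three facts.

- The increment $Z_n(t)-Z_n(t-1)$ has law $\mathcal N(0,\frac{\Delta I_n(t)}d\mathrm{Id})$. It is independent of $\phi$, the user's earlier samples, and the other users' samples.
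- The conditional mean of $u_n$ given $\phi$ and all samples is $\zeta^2Z_n$.
- The gradient in $\phi$ of the log-likelihood of all samples is $d\sum_nZ_n$.

**Step 2: what the transcript reveals.** Let $\Pi$ consist of the transcript and all random seeds of the protocol. Fix $n$. Let $U_t$ consist of $\phi$, the seeds, all samples of the other users, and the transcript through round $t$. Define the conditional entropy power
$$P(Z\mid U)=\frac d{2\pi e}\,e^{2h(Z\mid U)/d}.$$

We use two standard inequalities [25, Ch. 2]. First, $\mathbb E\|Z-\mathbb E[Z\mid U]\|^2\ge P(Z\mid U)$. Second, if $Z'\sim\mathcal N(0,\frac vd\mathrm{Id})$ is independent of $(Z,U)$, then $P(Z+Z'\mid U)\ge P(Z\mid U)+v$.

Given $U_{t-1}$, the bits of user $n$ determine the whole transcript of round $t$. Conditioning on that round therefore lowers differential entropy by at most $S_n(t)\ln2$. Hence
$$P(Z_n(t)\mid U_t)\ge4^{-S_n(t)/d}\big[P(Z_n(t-1)\mid U_{t-1})+\Delta I_n(t)\big].$$
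Iterating, and noting that $U_T$ contains $(\Pi,\phi)$, we obtain
$$\mathbb E\|Z_n-\mathbb E[Z_n\mid\Pi,\phi]\|^2\ge\sum_t\Delta I_n(t)4^{-R_n(t)}=I(K_n(T))-J_n .$$

For fixed seeds, the sample arrays producing a given transcript form a product set across users. The users' samples are therefore independent given $(\Pi,\phi)$, and their conditional variances add. With $\hat Z=\mathbb E[\sum_nZ_n\mid\Pi,\phi]$, it follows that
$$G:=\mathbb E\|\hat Z\|^2=\sum_n\Big(I(K_n(T))-\mathbb E\|Z_n-\mathbb E[Z_n\mid\Pi,\phi]\|^2\Big)\le\mathcal J. \tag{8}$$

**Step 3: estimation error.** Project $\hat w$ onto the ball of radius $D$. On the admissible problems of this family, projection cannot increase the loss. Put $y=\mu\hat w$.

The prior density vanishes at its boundary. Integration by parts in $\phi$, as in the van Trees inequality [20], gives $\mathbb E\langle y-\phi,\ s+d\sum_nZ_n\rangle=d$. Since $y-\phi$ is a function of $(\Pi,\phi)$,
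$$\mathbb E\langle y-\phi,\ \hat Z+s/d\rangle=1 .$$
Since $\mathbb E[\hat Z\mid\phi]=0$, we have $\mathbb E\|\hat Z+s/d\|^2=G+G_0$, where $G_0=4\pi^2/(\mu D)^2$. Also $\mathbb E[\bar u\mid\Pi,\phi]=\zeta^2\hat Z/N$.

Let $x=\zeta^2G/N\le1$. Orthogonality, Cauchy–Schwarz and (8) give
$$
\begin{aligned}
\mathbb E\|y-\phi-\bar u\|^2&=\mathbb E\|y-\phi-\zeta^2\hat Z/N\|^2+\frac{\zeta^2}N(1-x)\\
&\ge\frac{(1-x)^2}{G+G_0}+\frac{\zeta^2}N(1-x)\\
&\ge\frac{1-x}{G+G_0}\ \ge\ \frac{1-\zeta^2\mathcal J/N}{\mathcal J+G_0}.
\end{aligned}
$$
The expected excess loss is the left side divided by $2\mu$.

**Step 4: admissibility.** Return to the true $\sigma$ and $\zeta$. The scaling preserves $\zeta^2\mathcal J$ and multiplies $\mathcal J$ by $1/(1-\eta)$. This gives the first term of (2).

If $\sum_n\|u_n\|^2\le N\zeta^2$, all four assumptions hold, because $\nabla F_n(w^*)=\bar u-u_n$ and $\mu\|w^*\|\le\mu D/2+\zeta$. By the chi-square Chernoff bound, this event fails with probability at most $e^{-Nd\eta^2/8}$.

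Since $\mathbb E\|\bar u\|^4\le3\zeta^4$, we have $(\mathbb E\|\hat w-w^*\|^4)^{1/2}\le5D^2$. By Cauchy–Schwarz, the failure event contributes at most $3\mu D^2e^{-Nd\eta^2/16}$ to the expected loss. This proves (2). ∎

**Remark.** Suppose the server assigns bit slots adaptively. Given $U_{t-1}$, the possible strings of user $n$ in round $t$ are prefix-free, so their entropy is at most their expected length. The proof then holds with $S_n(t)$ equal to the expected number of bits under the random problem of Step 1.

## Appendix B: Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $\mu,L,\sigma,D,M$. From $\mathcal J\le NI(K)$ we get
$$\frac{\sigma^2}{KN_e}=\frac{\sigma^2}{(\sigma^2+K\zeta^2)\mathcal J}\le V\le\frac1{\mathcal J}=O(1/N_e). \tag{9}$$
Under (3), $\mathcal J\to\infty$ and $e^{-\sqrt N/16}=o(1/(NK))=o(V)$. This proves the assertion about (2).

For the protocol, set
$$\eta=\delta^{1/8},\qquad k_0=\lceil\eta K/\Lambda\rceil,\qquad b=\lceil\eta N_e/\Lambda\rceil,$$
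$$\gamma=\frac1{NKT},\qquad \rho^2=\frac{\Lambda^2}{\eta^2\mathcal J},\qquad r^4=\frac{\sigma^2}{k_0b}.$$
Then $b\to\infty$, and eventually $b\le N$, $k_0\le K$ and $V\le\rho^2$. By (3) and (9),
$$\frac{\rho^4}V=O\Big(\frac\delta{\Lambda^2\eta^4}\Big),\quad \frac{r^4}V\le\frac{\Lambda^2}{\eta^2},\quad \frac{\rho^2}{bV}=O\Big(\frac\delta{\eta^3}\Big),\quad \rho^2I(K)=O\Big(\frac\delta{\eta^2}\Big).$$
Consequently,
$$\rho^4+\rho^2r^2+\rho^2/b=o(V),\qquad \rho^2I(K)\to0. \tag{10}$$
Until Step 5, we allow gains of any size in the headers.

**Step 1: an auxiliary solver.** We use quantized minibatch SGD for two targets $z$.

- *Case (a).* The target is $z=w^*$ and the starting point is $0$. A user's vector $v$ is its average of $k_0$ stochastic gradients at the current point $w$.
- *Case (b).* Given a point $w_1$ and a vector $a$, the target solves $\nabla F(z)=\nabla F(w_1)-a$, so $\|z-w_1\|\le\|a\|/\mu$. The starting point is $w_1$. A user's vector is the difference between its averages of $k_0$ stochastic gradients at $w$ and at $w_1$.

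In each iteration, the server samples $b$ users uniformly without replacement. Each sends $Q(v)$ with payload $d$, so $q\le1/4$. The server averages the vectors $Q(v)/(1-q)$ and, in case (b), adds $a$. The result is unbiased for $\nabla F(w)-\nabla F(z)$, and the server takes a gradient step of size $1/L$ with it.

For a uniformly chosen user, $\mathbb E\|v\|^2\le v_0+2L^2\|w-z\|^2$. Here $v_0=\sigma^2/k_0+2\zeta^2$ in case (a), and $v_0=2\sigma^2/k_0+2L^2\|a\|^2/\mu^2$ in case (b). By Lemma 1, the server's estimate has variance at most $2(\mathbb E\|v\|^2+\gamma^2)/b$. The next iterate $w^+$ therefore satisfies
$$\mathbb E\|w^+-z\|^2\le\Big(1-\frac\mu L+\frac4b\Big)\|w-z\|^2+\frac{2(v_0+\gamma^2)}{L^2b}.$$

Run $\lceil2L\Lambda/\mu\rceil$ iterations. Once $b\ge8L/\mu$, the initial squared distance is multiplied by at most $e^{-\Lambda}\le1/(k_0b)$. Since $(\sigma^2/k_0+\zeta^2)/b\le\rho^2$, the final mean squared distance to $z$ is
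$$O(\rho^2)\ \text{ in case (a)},\qquad O(r^4+\|a\|^2/b)\ \text{ in case (b)}. \tag{11}$$

**Step 2: the initial stage.** Run case (a) three times independently. Let $w_1$ be a member of the closest pair of outputs.

Let $d_1,d_2,d_3$ be the outputs' distances to $w^*$, with median $d_{(2)}$. The closest pair has separation at most $2d_{(2)}$ and contains one of the two best outputs. Hence $\|w_1-w^*\|\le3d_{(2)}$. Since $d_{(2)}^4\le\sum_{i<j}d_i^2d_j^2$, independence gives
$$\mathbb E\|w_1-w^*\|^4=O(\rho^4). \tag{12}$$
The sampled datasets are uniform under every assignment of data to devices. Thus $w_1$ is independent of that assignment.

**Step 3: the main stage.** All users evaluate their allotted gradients $X_{n,k}$ at $w_1$. User $n$ maintains
$$Y_n(t)=\frac{\sum_{k\le K_n(t)}X_{n,k}}{\sigma^2+K_n(t)\zeta^2}.$$
Starting from $\hat Y_n(0)=0$, it updates a copy shared with the server, using payload $S_n(t)$:
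$$\hat Y_n(t)=\hat Y_n(t-1)+Q\big(Y_n(t)-\hat Y_n(t-1)\big).$$

Within this step, compute $J_n$, $\mathcal J$ and $V$ with the actual factors $q_t=q(d,S_n(t))$ in place of $4^{-S_n(t)/d}$. This can only increase $\mathcal J$ and decrease $V$. The server estimates $g=\nabla F(w_1)$ by
$$\hat g=\frac1{\mathcal J}\sum_n\hat Y_n(T).$$

Condition on $w_1$ and the assignment, and write $g_n=\nabla F_n(w_1)$. By Lemma 1, averaging over the current quantizer gives
$$\mathbb E\hat Y_n(t)=q_t\hat Y_n(t-1)+(1-q_t)Y_n(t),$$
$$\mathbb E\|\hat Y_n(t)\|^2\le q_t\|\hat Y_n(t-1)\|^2+(1-q_t)\|Y_n(t)\|^2+\gamma^2 .$$

Put $\omega_t=(1-q_t)\prod_{j>t}q_j$ and $I_t=I(K_n(t))$. Then $\sum_t\omega_t\le1$, and summation by parts gives
$$J_n=\sum_t\omega_tI_t. \tag{13}$$
Also $\mathbb EY_n(t)=I_tg_n$ and $\mathbb E\|Y_n(t)\|^2\le I_t+I_t^2(\|g_n\|^2-\zeta^2)$. It follows that $\hat Y_n(T)$ has mean $J_ng_n$ and variance at most
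$$J_n(1-\zeta^2J_n)+A_n(\|g_n\|^2-\zeta^2)+T\gamma^2, \tag{14}$$
where $A_n=\sum_t\omega_tI_t^2-J_n^2$. Since $\zeta^2I(K)\le1$,
$$0\le A_n\le I(K)J_n-J_n^2\le I(K)J_n(1-\zeta^2J_n).$$

Now average over $w_1$ and the assignment. Assumptions 1 and 3, with (12), give $\mathbb E\|g_n\|^2\le(\zeta+O(\rho))^2$. By (10) and $\zeta^2I(K)\le1$, this is at most $\zeta^2+h/I(K)$ for some $h\to0$.

Let $p_n=J_n/\mathcal J$. The users are conditionally independent, so (14) yields
$$\mathbb E\Big\|\hat g-\sum_np_ng_n\Big\|^2\le(1+h)\Big(\frac1{\mathcal J}-\zeta^2\sum_np_n^2\Big)+\frac{NT\gamma^2}{\mathcal J^2}.$$
The variance formula for a random permutation gives
$$\mathbb E\Big\|\sum_np_ng_n-g\Big\|^2\le\frac N{N-1}\Big(\sum_np_n^2-\frac1N\Big)\Big(\zeta^2+\frac h{I(K)}\Big).$$
These two errors are orthogonal. Moreover,
$$0\le\sum_np_n^2-\frac1N\le\frac{I(K)}{\mathcal J}-\frac1N\le I(K)V.$$
Adding the two bounds gives at most $\frac N{N-1}(1+2h)V+NT\gamma^2/\mathcal J^2$. Returning to the original $V$ and using (9),
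$$\mathbb E\|\hat g-g\|^2\le(1+o(1))V. \tag{15}$$
In particular, $\mathbb E\|\hat g\|^2=O(\rho^2)$.

**Step 4: the final stage.** We solve an amplified correction problem coarsely and then shrink its solution. If $\hat g=0$, output $w_1$; then $\nabla F(\hat w)=g-\hat g$. Otherwise set
$$\lambda=\min\{1,\|\hat g\|/r\},\qquad a=\hat g/\lambda .$$
Run case (b), with target $z$ and output $w_2$. Return
$$\hat w=(1-\lambda)w_1+\lambda w_2 .$$

Let $w^\circ=(1-\lambda)w_1+\lambda z$. By construction,
$$(1-\lambda)\nabla F(w_1)+\lambda\nabla F(z)=g-\hat g.$$
If $\lambda=1$, this equals $\nabla F(w^\circ)$. If $\lambda<1$, then $\|a\|=r$, and Assumption 4 at $w^\circ$, $w_1$ and $z$ gives
$$
\begin{aligned}
\|\nabla F(w^\circ)-(g-\hat g)\|&\le2M\big((1-\lambda)\|w_1-w^*\|^2+\lambda\|z-w^*\|^2\big)\\
&\le4M\big(\|w_1-w^*\|^2+r\|\hat g\|/\mu^2\big).
\end{aligned}
$$
The mean square of this error is $O(\rho^4+\rho^2r^2)$.

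Next, $\lambda\le\|\hat g\|/r$ and $\lambda a=\hat g$. Hence (11) gives
$$\mathbb E\|\hat w-w^\circ\|^2=O\big(\mathbb E[\lambda^2(r^4+\|a\|^2/b)]\big)=O(\rho^2r^2+\rho^2/b).$$
Both errors are $o(V)$ by (10). Smoothness, (15) and Minkowski's inequality now give $\mathbb E\|\nabla F(\hat w)\|^2\le(1+o(1))V$. The claimed accuracy follows from $F(\hat w)-F(w^*)\le\|\nabla F(\hat w)\|^2/(2\mu)$.

**Step 5: headers and overhead.** There are $O(NT)$ messages. The moment bounds above show that each gain has second moment $O(K^2)$.

If a rounded gain exceeds $(NKT)^3$ in magnitude, the user sends an escape symbol and the server outputs $0$, whose excess loss is at most $LD^2/2$. By Markov's inequality and a union bound, this has probability $O((NK)^{-4})=o(V)$. Otherwise the protocol runs as analyzed. Headers of a fixed length $m=O(\Lambda)$ therefore suffice.

The four solver runs take $O(\Lambda k_0)=O(\eta K+\Lambda)$ consecutive gradient evaluations. They send $O(\Lambda b)=O(\eta N_e)$ messages of $d+m$ bits each.

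Finally, $J_n\le I(K)\min\{1,R_n(1)\ln4\}$. So $N_e$ is at most the number of main-stage messages, and $N_ed$ is at most $\ln4$ times their total payload. The auxiliary bits are thus an $O(\eta)$ fraction of the main-stage bits. ∎

## Appendix C: Proof of Theorem 3

Write $V(l)=(1/J(l)-\zeta^2)/N$, so that $V(l^*)=2\mu\varepsilon$. As in (9), $\varepsilon\to0$ and $2\mu\varepsilon\ge\sigma^2/(NK)$.

**Step 1: $\sqrt l\,V(l)$ is nonincreasing.** Let $i(s)=I(s/l_g)$. Integration by parts and differentiation give
$$J(l)=\frac1{l_1}\int_0^le^{-(l-s)/l_1}i(s)\,ds,\qquad J'(l)=\frac1{l_1}\int_0^le^{-(l-s)/l_1}i'(s)\,ds=\frac{i(l)-J(l)}{l_1}.$$
Since $s\,i'(s)=i(s)(1-\zeta^2i(s))$, we have $lJ'\ge J(1-\zeta^2i(l))$. Since $\zeta^2J\le l/l_1$, we also have $lJ'\ge\zeta^2J(i(l)-J)$.

Adding these gives $2lJ'\ge J(1-\zeta^2J)$. This says that $-lV'/V\ge1/2$, as claimed.

**Step 2: converse.** Fix $\theta\in(0,1)$ and a deadline $l=(1-\theta)l^*$. Give every user its $k$th gradient at the earliest possible time, $kl_g$. Let round $k$ contain the bits that start in $[kl_g,(k+1)l_g)$. Earlier bits carry no information about the problem.

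By the remark in Appendix A, we may use expected bit counts. They satisfy $\sum_nR_n(k)\le B(l-kl_g)/d$. Concavity gives
$$\mathcal J\le N\sum_{k\le l/l_g}\big(I(k)-I(k-1)\big)\big(1-e^{-(l-kl_g)/l_1}\big)\le NJ(l).$$

By Step 1, $V(l)\ge2\mu\varepsilon/\sqrt{1-\theta}$. Therefore
$$\mathcal J\le\mathcal J':=\big(2\mu\varepsilon/\sqrt{1-\theta}+\zeta^2/N\big)^{-1},$$
and $\mathcal J'\to\infty$. The right side of (2) decreases in $\mathcal J$. Evaluating it at $\mathcal J'$, with $\eta=N^{-1/4}$, shows that the worst-case error is at least $(1-o(1))\varepsilon/\sqrt{1-\theta}$. Eventually this exceeds $\varepsilon$.

**Step 3: achievability.** Let $l=(1+\theta)l^*$ and fix $T$. Use the allocation
$$K_n(t)=t\lceil l/(Tl_g)\rceil,\qquad S_n(t)=\lceil Bl/(TN)\rceil .$$
For $s\ge(t-1)l/T$, we have $4^{-R_n(t)}\le e^{-(l-s)/l_1}$. By the identity (13), $J_n$ is nondecreasing in each $K_n(t)$. Together these facts give $J_n\ge J(l)$.

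This allocation satisfies (3): it eventually has at most $3K$ gradients per user, and $I(3K)\le3I(K)$. By Theorem 2 and Step 1, its error is at most $(1+o(1))\varepsilon/\sqrt{1+\theta}$. Eventually this is below $\varepsilon$.

Upload each round while computing the next. Since $K/\Lambda\to\infty$ and $Bl^*/(N\Lambda)\to\infty$, the rounding, headers and auxiliary stages add only $o(l)$ time. The total duration is $(1+1/T+o(1))\,l$. Letting $T\to\infty$ and $\theta\to0$ proves $l_{\min}(\varepsilon)/l^*\to1$.

**Step 4: IID data.** For $\zeta=0$, equation (6) reads
$$l^*-l_1\big(1-e^{-l^*/l_1}\big)=l_0 .$$
Put $x=(l^*-l_0)/l_1-1=-e^{-l^*/l_1}\in(-1,0)$. Then $xe^x=-e^{-1-l_0/l_1}$, which gives (7). ∎
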